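# Optimal Stopping under Partial Observation: Filter-Free Entropy Formulas for the Value at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of an optimal stopping problem under partial observation when the model is given by a forward simulator, rewards lie in $[0,1]$, the additive accuracy is fixed, and the horizon $T$ is part of the input. We approximate the value by a scaled difference of the entropies of two random strings. Each string is produced from at most one forward run, with no filtering. If the reward is observable, as for an American put, or its hidden part has bounded variation, the formula can be constructed at polynomial cost for every horizon. For arbitrary hidden rewards and simulators of size polynomial in $T$, the cost is $\exp(O(\sqrt T\log^3T))$. Every black-box entropy formula of accuracy $1/25$ must cost $\exp(\Omega(\sqrt T))$.

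For observable rewards this yields a complete classification. Given rationals $0<a<b<1$, telling a value at least $b$ from a value at most $a$ takes randomized polynomial time if $b>a+a\ln(1/a)$. Otherwise it is complete for statistical zero knowledge, and hence equivalent to a single static problem of distinguishing two distributions.

## I. Introduction

In optimal stopping under partial observation (OSPO), the decision to stop must be based on indirect observations of a hidden process. Most numerical methods approximate the filter and then run dynamic programming on the resulting beliefs [16, 17, 18]. The algorithm of Chen and Goldberg [4] reaches any fixed accuracy at a cost polynomial in the horizon. However, it must simulate the future conditionally on an observed history, which under partial observation is itself a filtering task.

Zhou [23] separated the *offline* problem of computing values from the *online* problem of acting, and sought to remove filtering from the former. Her near-value iteration, like the bounds of Hauskrecht [9] that it builds on, does so at the price of an error that cannot be driven to zero. This raises two questions. How accurate can an efficient filter-free method be? And if filtering is not what accurate valuation requires, what is?

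For a single decision the answer is known. The value is then essentially a total variation distance. Sahai and Vadhan [20] showed that estimating such distances is complete for the class SZK of problems with statistical zero-knowledge proofs. Hu and Liu [12] recently extended this to all constant gaps by a reduction to entropies. Liu [15] proved a related hardness result for one-shot Bayesian decision rules.

Long horizons are not covered by these results. A stopping rule makes a decision at every date. The general bounds for interactions with few decisions [7] are exponential in their number, and the protocol of [8] treats conditional sampling of constant depth and does not give membership in SZK. Moreover, if the decisions may influence the process, approximating the value is PSPACE-hard, which is a restatement of IP $=$ PSPACE [21].

In this paper we determine the effect of the horizon for stopping problems with rewards in $[0,1]$, at fixed additive accuracy.

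1. For observable rewards, and for rewards whose hidden part has bounded variation, the value is close to a polynomial in conditional expectations whose degree *does not depend on the horizon*. For arbitrary hidden rewards, degree $O(\sqrt T\log^2T)$ suffices (Theorem 1).
2. These polynomials can be converted into a difference of two entropies of forward-simulated strings (Theorem 2). The cost is polynomial in the first case. In the second, the exponent $\sqrt T$ is optimal up to logarithms among black-box formulas (Theorem 3).
3. For observable rewards, efficient methods reach every accuracy above $1/(2e)$, and valuation to any fixed finer accuracy is SZK-complete (Theorem 4).

We also show that, with black-box access to the model, noisy values do not yield a good stopping rule (Proposition 1). The offline and online problems are therefore different in this sense.

These results classify the problem and do not give a practical solver. The constants depend on the accuracy in a way that we do not estimate, and the entropies are believed to be hard to compute in the worst case.

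## II. Optimal Stopping from a Forward Simulator

Consider a hidden process and an observed process,

$$X_t=f(X_{t-1},W_t),\qquad Y_t=h(X_t,Y_{t-1},\widetilde W_t),$$

with rewards $G_t=g(t,X_t,Y_t)\in[0,1]$. On a computer all the noise comes from a uniformly random seed $W\in\{0,1\}^m$. We therefore define a *simulator* to be a Boolean circuit that maps $W$ to $(Y_t,G_t)_{0\le t\le T}$, with rewards written in binary. Its size $n$ bounds $m$, $T$ and the output length. No assumption is made on dimension, mixing or densities. We take $T\ge2$, adding dates with zero reward if necessary.

Let $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$ and $g_t=E[G_t\mid\mathcal F_t]$. The value is

$$V=\max_\tau E[G_\tau]=\max_\tau E[g_\tau],$$

where $\tau\le T$ ranges over $(\mathcal F_t)$-stopping times.

The reward is *observable* if each $G_t$ is $\mathcal F_t$-measurable. More generally, for an integer $B\ge0$, we call it *$B$-regular* if the simulator also outputs $\mathcal F_t$-measurable numbers $u_t\in[0,1]$ and possibly hidden numbers $0=A_0\le\dots\le A_T\le B$ such that $v_t=G_t-u_t$ satisfies

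$$E[v_t-v_{t+1}\mid\mathcal F_t]\le E[A_{t+1}-A_t\mid\mathcal F_t].\tag{1}$$

Observable rewards are $0$-regular. A hidden part $v$ whose total decrease along each path is at most $B$ gives a $B$-regular reward. For example, change detection with reward $0$ for a false alarm and $(1-c\cdot\text{delay})^+$ otherwise is $1$-regular.

We write $H$ for Shannon entropy in bits and $\log$ for the logarithm to base two. Complexity classes consist of promise problems, and completeness refers to polynomial-time many-one reductions. BPP is randomized polynomial time. We use two known SZK-complete problems, whose inputs are circuits sampling $Z_0$ and $Z_1$.

- *Entropy Difference* [6]: decide whether $H(Z_0)-H(Z_1)$ is at least $1$ or at most $-1$.
- *Statistical Difference* [20]: for any fixed $0<\delta\le1/3$, decide whether the total variation distance between $Z_0$ and $Z_1$ is at least $1-\delta$ or at most $\delta$.

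## III. Characterization of the Value

Dynamic programming expresses $V$ through $T$ nested conditional expectations. We show that far fewer are needed, using expressions that are special cases of the adapted functions of Hoover and Keisler [11].

A *test* is an efficiently computable $\{0,1\}$-valued function of the simulator's output and of extra unobserved coins, which we include in $W$. A test is a *monomial* of degree $1$ and date $\infty$. If $\Phi_1,\Phi_2$ are monomials with dates at least $t$, then

$$\Phi=E[\Phi_1\mid\mathcal F_t]\,E[\Phi_2\mid\mathcal F_t]\tag{2}$$

is a monomial of date $t$, whose degree is the sum of their degrees. A monomial of degree $k$ is thus a binary tree with $k$ tests at its leaves.

Comparing $G_t$ with a random binary fraction shows that $g_t$ is a monomial of degree $2$. A product of two monomials of date $t$ is again one. By the tower property, if $\Phi_1,\dots,\Phi_i$ have dates $t\le s_1\le\dots\le s_i\le T$, then $E[\Phi_1\cdots\Phi_i\mid\mathcal F_t]$ is a monomial of degree $1+\sum_j\deg\Phi_j$.

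The following theorem is proved in the Appendix.

**Theorem 1.** *Fix $\varepsilon>0$ and $B$. There is a constant $C$ such that, given only $T$, one can list monomials $\Phi_j$ and rationals $\alpha_j$ satisfying*

$$\Big|V-\sum_j\alpha_jE[\Phi_j]\Big|\le\varepsilon$$

*with the following bounds.*

*(a) For all $B$-regular rewards, the degrees are at most $C$. The listing time, the number of terms and $\sum_j|\alpha_j|$ are at most $T^C$.*

*(b) For all rewards in $[0,1]$, the degrees are at most $C\sqrt T\log^2T$. The other three quantities are at most $\exp(C\sqrt T\log^2T)$.*

The proof marks a date with a probability governed by the risk that the current reward level will never recur. Little is lost by stopping only at marked dates. In case (a), the number of marks has an exponential tail that is uniform in $T$. The event that a date is the *next* mark involves all the dates in between, but the tail bound lets us replace it by an inclusion–exclusion expression of bounded order.

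## IV. Entropy Formulas without Filtering

The direct way to estimate $E[\Phi]$ is to branch conditionally independent copies of the process at observed histories. That requires sampling from the filter. The next theorem avoids it.

**Theorem 2.** *Fix $\varepsilon>0$ and $B$. There are a constant $C$ and a deterministic algorithm that turns a simulator of size $n$ into a positive integer $M$ and samplers $Z^+,Z^-$ such that*

$$\Big|V-M\big(H(Z^+)-H(Z^-)\big)\Big|\le\varepsilon.\tag{3}$$

*Each sampler runs the simulator at most once, on a uniformly random seed. The running time and $M$ are at most*

*(a) $n^C$ for $B$-regular rewards;*

*(b) $n^{C\sqrt T\log^2T}$ for arbitrary rewards in $[0,1]$.*

The idea is to isolate histories by random hashing, in the spirit of Valiant and Vazirani [22]. A random hash function singles out a continuation of a history, although we may be unable to find that continuation. We can, however, run the simulator first and then choose a hash function that selects the simulated path. Conditional expectations become ratios of the densities of these planted hash functions, and such ratios can be recovered from derivatives of entropy. For part (b), both steps must be carried out with exponentially small error.

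The construction is *black-box*: it uses only the input and output format of the simulator and calls to it. For such constructions, the gap between (a) and (b) cannot be closed.

**Theorem 3.** *There is $c>0$ such that the following holds for all large $T$. Consider all maps from $T$-bit seeds to observations of at most $T$ bits and hidden rewards in $\{0,1\}$, with horizon $T$. Let $Z^+,Z^-$ be samplers that make at most $Q$ adaptive calls to the map and output $Q$ bits. If these samplers and a number $M\ge1$ satisfy (3) with $\varepsilon=1/25$ for every such map, then*

$$MQ^3\ge2^{c\sqrt T}.$$

When $n$ is polynomial in $T$, Theorems 2(b) and 3 agree up to a factor $O(\log^3T)$ in the exponent. Both proofs are in the Appendix.

## V. Application: The Complexity of American Option Pricing

For fixed rationals $0<a<b<1$, let $\mathrm{VAL}(a,b)$ be the problem of deciding from a simulator whether $V\ge b$ or $V\le a$. The horizon is part of the input.

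**Theorem 4.** *(a) For every fixed $B$, $\mathrm{VAL}(a,b)$ with $B$-regular rewards is in SZK.*

*(b) With observable rewards, $\mathrm{VAL}(a,b)$ is in BPP if $b>a+a\ln(1/a)$, and is SZK-complete otherwise.*

The proof is in the Appendix. We note three consequences.

First, the problems in (a) reduce to Statistical Difference. One can efficiently construct two distributions that are nearly disjoint if $V\ge b$ and nearly identical if $V\le a$. The entire sequential problem thus reduces to a question about one hypothesis test.

Second, these problems are not NP-hard unless the polynomial hierarchy collapses, because SZK $\subseteq$ AM $\cap$ coAM [1, 3, 5].

Third, the curve in (b) is the prophet inequality of Hill and Kertz [10], and $\max_a a\ln(1/a)=1/e$. For observable rewards, a Monte Carlo estimate of $E[\max_tG_t]-1/(2e)$ therefore attains any accuracy above $1/(2e)$. Unless SZK $=$ BPP, no randomized polynomial-time method guarantees a fixed accuracy below $1/(2e)$ on all simulators. This applies in particular to methods that use a mesh of polynomial size.

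Hardness already occurs for a put with hidden volatility. Take an instance $(Z_0,Z_1)$ of Statistical Difference with $\delta=0.001$ and output length $\ell$. Draw a hidden fair bit $\xi$ and a sample $(z_1,\dots,z_\ell)$ of $Z_\xi$. Let the observed discounted price be

$$S_0=3/4,\qquad S_t=S_{t-1}(1+\sigma_t\zeta_t),$$

where the $\zeta_t$ are independent fair signs. For $t\le\ell$, let the discounted strike be $1$ and let $\sigma_t=\vartheta z_t$, for a dyadic $0<\vartheta\le1/(1000\ell)$. At the last date $\ell+1$, let the discounted strike be $3/4$ and let $\sigma_{\ell+1}=\xi$.

Up to date $\ell$, the price reveals $z$ and stays within $0.001$ of $3/4$. Hence $V$ is within $0.001$ of

$$E\max\{1/4,\ (3/8)P(\xi=1\mid z)\}.$$

This is at least $5/16-0.001$ when the distributions are far apart, and at most $1/4+0.001$ when they are close. Together with Theorem 4(a), we obtain the following.

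**Corollary 1.** *Consider Bermudan puts with strike $1$ and deterministic nonnegative interest rates, where the discounted price is a nonnegative martingale given by a simulator and is the only observation. Deciding whether the put is worth at least $0.31$ or at most $0.26$ is SZK-complete.*

Finally, we compare valuation with online stopping, using a sensitivity argument of the kind in [2]. Let $\mathsf O:\{0,1\}^m\to\{0,1\}^{3m}$ be a uniformly random function. Set $Y_0=\mathsf O(W)$ and $G_0=1/2$, and let $Y_1=G_1$ be the first bit of $W$. With probability at least $1-2^{-m}$, the function is injective and $V=3/4$.

After seeing $Y_0$, a rule may evaluate $\mathsf O$. It may also submit any simulators containing $\mathsf O$-gates to a valuation service, which returns their values plus independent errors uniform on $[-\varepsilon,\varepsilon]$, where $\varepsilon\le1$. Let $Q$ bound the total number of evaluations and submitted $\mathsf O$-gates.

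Consider first an experiment in which $\mathsf O$, $W$ and $Y_0$ are independent and uniform. The rule's run is independent of $W$, so it earns $1/2$. The true experiment is obtained by resetting $\mathsf O(W)$ to $Y_0$.

For a submitted simulator with $j$ gates, let $\pi$ be the fraction of its seeds on which it evaluates $\mathsf O$ at $W$. In the first experiment $E[\pi]\le j2^{-m}$. The reset changes the payoff of every stopping rule, and hence the value, by at most $\pi$. The two noisy answers can therefore be coupled to differ with probability at most $\pi/(2\varepsilon)$. A direct evaluation differs with probability at most $2^{-m}$. Summing over the queries gives the following.

**Proposition 1.** *In this model $V=3/4$ with probability at least $1-2^{-m}$. Yet every such rule has expected reward, averaged over $\mathsf O$, at most $1/2+Q/(\varepsilon2^m)$.*

## VI. Conclusion

At fixed accuracy, the value of an OSPO problem with observable or $B$-regular rewards reduces in polynomial time to two entropies of forward-simulated strings, whatever the horizon. For observable rewards this locates the problem exactly: it is easy above the prophet curve and SZK-complete below it. Arbitrary hidden rewards raise the cost of black-box entropy formulas to exponential in $\sqrt T$, up to logarithmic factors in the exponent. We have not determined how the constants depend on $\varepsilon$ and $B$, nor the exact complexity class for arbitrary hidden rewards.

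## VII. Appendix

### VII-A Proof for Theorem 1

Given an adapted process $q_t\in[0,1]$, we *mark* date $t$ if $U_t\le q_t$. Here the $U_t$ are independent uniform variables, independent of $W$, and $U_t$ is revealed at date $t$. Let $V^q\le V$ be the best expected reward when stopping is allowed only at marks and never stopping earns $0$.

By backward induction, $V^q$ is unchanged if the marks are generated in another way from $Y_0,\dots,Y_t$ and fresh revealed randomness, with the same conditional probabilities $q_t$.

**Lemma 1.** *Let the reward be $B$-regular and let $K\ge1$ be an integer. Give date $t$ the label $(\lfloor Ku_t\rfloor,\lfloor KA_t\rfloor)$, and let $I_t$ indicate that no later date has the same label. Put*

$$p_t=E[I_t\mid\mathcal F_t],\qquad q_t=1-(1-p_t)^K.$$

*For every stopping time $\tau$ there is a rule $\tau'$ that stops at a mark and satisfies $E[G_{\tau'}]\ge E[G_\tau]-(B+3)/K$. Moreover, with $J=K(K+1)(KB+1)$,*

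$$E\Big[\sum_{s>t}q_s\,\Big|\,\mathcal F_t\Big]\le J\quad\text{for all }t.\tag{4}$$

*Proof.* Each label has at most one last occurrence, so $\sum_tI_t\le(K+1)(KB+1)$. Since $q_t\le Kp_t$, this gives (4).

Let $\tau'$ be the first marked date $t\ge\tau$ with $\lfloor Ku_t\rfloor=\lfloor Ku_\tau\rfloor$, or $T$ if there is none. Date $T$ is always marked, because $I_T=1$. The event

$$\mathcal E_t=\{\tau\le t\le\tau',\ \lfloor Ku_t\rfloor=\lfloor Ku_\tau\rfloor\}$$

is determined by $\mathcal F_t$ and $U_0,\dots,U_{t-1}$.

Let $\lambda$ be the last date with the same label as $\tau$. If $\tau'>\lambda$, then $\mathcal E_\lambda$ occurs, $I_\lambda=1$, and $\lambda$ is unmarked. Using $Kp(1-p)^K\le1-(1-p)^K$, we get

$$P(\tau'>\lambda)\le\sum_tE[1_{\mathcal E_t}p_t(1-q_t)]\le\frac1K\sum_tE[1_{\mathcal E_t}q_t]\le\frac1K.$$

The last step holds because $\mathcal E_t$ and a mark at $t$ together force $\tau'=t$.

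On $\{\tau'\le\lambda\}$, both $u_\tau-u_{\tau'}$ and $A_{\tau'}-A_\tau$ are at most $1/K$. Hence $E[u_\tau-u_{\tau'}]\le2/K$. Also, by (1),

$$E[v_\tau-v_{\tau'}]=\sum_tE\big[1_{\{\tau\le t<\tau'\}}(v_t-v_{t+1})\big]\le E[A_{\tau'}-A_\tau]\le\frac{1+B}K.\qquad\square$$

For $i\ge0$, define an operator on adapted processes by

$$(\mathcal N_if)_t=\sum_{t<r_1<\dots<r_i<s\le T}E[q_{r_1}\cdots q_{r_i}q_sf_s\mid\mathcal F_t].$$

An *expression* is a finite formula built from $g$, $q$ and rational constants by sums, products and the operators $\mathcal N_i$. The formula does not mention $T$.

**Lemma 2.** *For every integer $J\ge1$ and every $\delta>0$, there is one expression $f$ such that $|V^q-E[f_0]|\le\delta$ for all horizons, all models and all $q$ satisfying (4).*

*Proof.* Let $\sigma_1<\sigma_2<\dots$ be the marks after $t$, and let $N_t$ be their number. By (4) and Markov's inequality, the conditional probability of at least $2J$ further marks is at most $1/2$ at any stopping time. Restarting after every $2J$ marks gives

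$$P(N_t>j\mid\mathcal F_t)\le2\rho^j,\qquad\rho=2^{-1/(2J)}.\tag{5}$$

The marks are conditionally independent given $\mathcal F_T$, so

$$(\mathcal N_if)_t=E\Big[\sum_{0\le j<N_t}\binom ji f_{\sigma_{j+1}}\,\Big|\,\mathcal F_t\Big].$$

By (5), each $\mathcal N_i$ is bounded in the supremum norm, uniformly over models.

Define the next-mark operator by $(\mathcal Nf)_t=E[f_{\sigma_1}1_{\{N_t>0\}}\mid\mathcal F_t]$. For a polynomial $P(j)=\sum_i\beta_i\binom ji$, we have

$$\Big\|\mathcal N-\sum_i\beta_i\mathcal N_i\Big\|\le2\sum_{j\ge0}\big|P(j)-1_{\{j=0\}}\big|\rho^j.\tag{6}$$

Polynomials are dense in $\ell^1$ with weights $\rho^j$. Indeed, suppose a bounded sequence $(a_j)$ satisfies $\sum_ja_jP(j)\rho^j=0$ for every polynomial $P$. Then all derivatives of $\sum_ja_jz^j$ vanish at $z=\rho<1$, so $a=0$, and the Hahn–Banach theorem gives density. The right side of (6) can therefore be made arbitrarily small with rational $\beta_i$ that depend only on $J$ and the tolerance.

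Call a process, defined for every model and every $q$ satisfying (4), *approximable* if it is a limit of expressions, uniformly over models, $q$, dates and outcomes. Each expression is uniformly bounded. Approximable processes are thus closed under continuous functions, by the Weierstrass theorem, and under $\mathcal N$, by (6).

In particular, the processes

$$C^0=0,\qquad C^{i+1}=\mathcal N\max(g,C^i),\qquad f^i=q\max(g,C^i)+(1-q)C^i$$

are approximable. Here $C^i_t$ is the optimal continuation value when only the next $i$ marks may be used. By (5), $0\le V^q-E[f^i_0]\le2\rho^i$. Choose $i$ large, and then an expression close to $f^i$. $\square$

*Proof of part (a).* Take $K\ge2(B+3)/\varepsilon$ in Lemma 1 and $\delta=\varepsilon/2$ in Lemma 2. The resulting expression is fixed. At horizon $T$ it expands into $T^{O(1)}$ nested products, each with a bounded coefficient and a bounded number of factors $g_t,q_t$. Since $I_t$ is a test, $q_t$ is a fixed polynomial in the monomial $p_t$. The closure properties in Section III complete the proof.

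*Proof of part (b).* Let $K\ge12/\varepsilon$ be a fixed integer and let $N=\lceil K^2\ln(2T+2)\rceil$. For the analysis only, reveal at date $t$ a variable $\hat g_t$, generated from fresh randomness, such that $N\hat g_t$ is binomial with parameters $N$ and $g_t$. Hoeffding's maximal inequality gives $E\max_t|\hat g_t-g_t|\le1/K$.

The proof of Lemma 1 does not use computability, so it applies to the observable reward $\hat g$. The labels are $\ell_t=\lfloor K\hat g_t\rfloor$. Given $\mathcal F_T$, they are independent, and $\ell_t=\ell$ with probability $\pi_\ell(g_t)$. Here $\pi_\ell$ is a polynomial of degree at most $N$ whose coefficients have absolute sum at most $3^N$.

Let $N_t^\ell$ count the dates after $t$ with label $\ell$. Given the original observations, date $t$ is marked with probability

$$q_t=\sum_{\ell=0}^K\pi_\ell(g_t)\big(1-(1-p_t^\ell)^K\big),\qquad p_t^\ell=P(N_t^\ell=0\mid\mathcal F_t).\tag{7}$$

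This $q$ satisfies (4) with $J=K(K+1)$, and $V^q\ge V-4/K$. Apply Lemma 2 with $\delta=\varepsilon/3$. As before, we obtain $T^{O(1)}$ nested products of boundedly many factors $g_t,q_t$. It therefore suffices to approximate each $p_t^\ell$ uniformly within $T^{-C'}$, for a large constant $C'$.

We use approximate inclusion–exclusion, as in Linial and Nisan [14]. A rescaled Chebyshev polynomial $P$ of degree $d=O(\sqrt T\log T)$ satisfies $P(0)=1$ and $|P|\le T^{-C'}$ on $[1,T]$. On $\{0,\dots,T\}$ write

$$P(j)=\sum_{i\le\min(d,T)}\beta_i\binom ji.$$

The $\beta_i$ are forward differences of $P$ at $0$, so $|\beta_i|\le2^i$. Thus $p_t^\ell$ is within $T^{-C'}$ of

$$E[P(N_t^\ell)\mid\mathcal F_t]=\sum_i\beta_i\sum_{t<s_1<\dots<s_i}E[\pi_\ell(g_{s_1})\cdots\pi_\ell(g_{s_i})\mid\mathcal F_t].$$

This is a combination of monomials of the original model, of degree $O(dN)=O(\sqrt T\log^2T)$. The number of terms and their absolute coefficient sum are $\exp(O(\sqrt T\log^2T))$. Substitution into (7), and then into the fixed expression, preserves these orders. $\square$

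### VII-B Proof for Theorem 2

We use the following numerical differentiation rule twice.

**Lemma 3.** *Given $D\ge1$, let $\Gamma$ be the set of multiples of $2^{-j}$ in $[0,1]$, where $2D^2\le2^j<4D^2$. In time polynomial in $D$ one can find rationals $c_x$ with $\sum_{x\in\Gamma}|c_x|\le4D^2$ such that*

$$P'(0)=\sum_{x\in\Gamma}c_xP(x)$$

*for every polynomial $P$ of degree at most $D$.*

*Proof.* Markov's polynomial inequality gives $\|P'\|\le2D^2\|P\|$ on $[0,1]$. Every point is within $1/(4D^2)$ of $\Gamma$, so $\|P\|\le2\max_\Gamma|P|$. Hence $|P'(0)|\le4D^2\max_\Gamma|P|$. Linear programming duality supplies the weights. $\square$

Let $z$ be a uniformly random bit string. A *one-run density* is the density, relative to the law of $z$, of a string that can be sampled efficiently using coins of rational bias and at most one forward run of the simulator. A *ratio integral of order $r$* is a quantity

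$$E_z\prod_{i=1}^r\frac{a_i(z)}{b_i(z)},\qquad\text{where}\quad a_i\le b_i,\quad E_zb_i\le3,\quad\prod_i\frac{a_i}{b_i}\le\min_ib_i.\tag{8}$$

Here the $a_i,b_i$ are explicit nonnegative combinations of one-run densities, and the product is $0$ if a denominator vanishes.

**Lemma 4.** *Let $\Phi$ be a monomial of degree $k\ge2$, let $0<\gamma<1/2$, and put $\nu=n+k+\log(1/\gamma)$. Then $E[\Phi]$ is within $\gamma$ of an explicit linear combination of ratio integrals of order at most $4k$. The number of terms and the coefficients are at most $\nu^{O(k)}$, and the samplers have size $\nu^{O(1)}$.*

*Proof.* Let $D\ge2$ be chosen later. For a node $v$ of the tree, write $\Phi_v$ for its monomial, $t_v$ for its date and $v^-$ for its parent.

*Step 1: hashing.* For each internal node, adjoin to $W$ an independent $D$-bit string $e_v$, and define the key $\kappa_v=(Y_0,\dots,Y_{t_v},e_v)$. Put $S=m+kD$, where $m$ includes the coins of the tests.

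Choose $L$, polynomial in $n,k,D$, so that keys embed in the field with $2^L$ elements and the numbers $\rho_v$ below are multiples of $2^{-L}$. Identify the field with the multiples of $2^{-L}$ in $[0,1)$. Let the $h_v$ be independent uniformly random polynomials of degree less than $D$ over this field. The values of each $h_v$ are $D$-wise independent.

Given $s_v\in\{0,\dots,S\}$ and $x_v\in\Gamma$, define

$$\rho_v=x_v2^{-s_v-4},\qquad\Omega_v=\Omega_{v^-}\cap\{h_v(\kappa_v)<\rho_v\},\qquad y_v=2^{s_v}P(\Omega_v\mid\Omega_{v^-}).$$

The set above the root is the whole space. These probabilities refer to $W$ and the strings $e_v$, with the hashes fixed. Also put

$$\omega(y)=\frac y{1+y},\qquad\chi(y)=\omega(y)^2-\omega(y/2)^2,$$

$$\psi(y)=y\chi(y)=\omega(y)^2\omega(y/2)+\omega(y)\omega(y/2)^2\le2.\tag{9}$$

*Step 2: one node.* Fix a nonempty set $\Omega_{v^-}$. For a function $X$ of sets, define

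$$(\mathcal H_vX)(\Omega_{v^-})=16\sum_{s_v=0}^S\sum_{x_v\in\Gamma}c_{x_v}E_{h_v}\big[\psi(y_v)X(\Omega_v)\big],$$

where empty sets contribute $0$. This operator has norm at most $\Lambda=128(S+1)D^2$. If $\Phi_1,\Phi_2$ are the monomials at the children of $v$, we claim that

$$\big|(\mathcal H_vX)(\Omega_{v^-})-E[\Phi_v\mid\Omega_{v^-}]\big|\le2\Lambda2^{-D}\quad\text{for }X(\cdot)=E[\Phi_1\mid\cdot\,]\,E[\Phi_2\mid\cdot\,].\tag{10}$$

Partition $\Omega_{v^-}$ into cells according to $\kappa_v$. Their conditional probabilities $p_i$ lie in $[2^{D-S},2^{-D}]$. The set $\Omega_{v^-}$ is determined by the observations up to $t_v$ and by auxiliary strings independent of $W$. Hence $X$, evaluated at cell $i$, equals the value $\Phi_v(i)$ of $\Phi_v$ on that cell.

Fix $s=s_v$. For a set $\mathcal S$ of selected cells, let $f(\mathcal S)=\psi(y_v)X(\Omega_v)$. Then

$$f(\mathcal S)=\frac{w_1w_2\,y\,(3+2y)}{(1+y)^2(2+y)^2},$$

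where

$$(w_1,w_2,y)=\sum_{i\in\mathcal S}2^sp_i\big(E[\Phi_1\mid i],E[\Phi_2\mid i],1\big).$$

This vector lies in the cone $0\le w_1,w_2\le y$. If each coordinate of a point in the cone is perturbed by a complex number of modulus at most $1/2$, the rational function has modulus at most $2$. Indeed, at the perturbed point $|w_j|\le|1+y|$ and $|y(3+2y)|\le2|2+y|^2$.

Let $\Delta_U$ denote the iterated difference that adds the cells of $U$. Such a difference is an average of mixed directional derivatives over points of the cone. For $|U|=D$ and $R$ disjoint from $U$, Cauchy's estimate on a polydisc therefore gives

$$|\Delta_Uf(R)|\le2(2D)^D\prod_{i\in U}2^sp_i.$$

Order the cells. In the identity $f(\mathcal S)=\sum_{U\subseteq\mathcal S}\Delta_Uf(\emptyset)$, group the sets of size at least $D$ by their $D$ largest elements. This yields

$$f(\mathcal S)=\sum_{U\subseteq\mathcal S,\,|U|<D}\Delta_Uf(\emptyset)+\sum_{U\subseteq\mathcal S,\,|U|=D}\Delta_Uf\big(\{i\in\mathcal S:i<\min U\}\big).$$

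By $D$-wise independence, the second sum has expected absolute value at most

$$2(2D)^D\frac{(2^s\rho_v)^D}{D!}\le2(e/8)^D\le2\cdot2^{-D}.$$

The expectation of the first sum is a polynomial in $x_v$ of degree less than $D$. Its derivative at zero is

$$2^{-s-4}\sum_if(\{i\})=\frac1{16}\sum_ip_i\chi(2^sp_i)\Phi_v(i).$$

By Lemma 3, $\mathcal H_vX$ is within $\Lambda2^{-D}$ of $\sum_ip_i\Phi_v(i)\sum_s\chi(2^sp_i)$. The inner sum telescopes to $\omega(2^Sp_i)^2-\omega(p_i/2)^2$, which lies in $[1-3\cdot2^{-D},1]$. This proves (10).

*Step 3: the tree.* At a leaf $\ell$ with test $\varphi_\ell$, set $R_\ell(\cdot)=P(\varphi_\ell=1\mid\cdot\,)$. At an internal node, set $R_v=\mathcal H_v(R_1R_2)$. Let $\epsilon_v$ be the largest error of $R_v$ as an approximation of $E[\Phi_v\mid\cdot\,]$. As long as the errors are at most $1$, (10) gives

$$\epsilon_v\le2\Lambda2^{-D}+3\Lambda\max(\epsilon_1,\epsilon_2).$$

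The error at the root is thus at most $(5\Lambda)^k2^{-D}$, which is below $\gamma$ for some $D=O(k\log\nu+\log(1/\gamma))$. Since the hashes are independent, the approximation at the root equals

$$16^{k-1}\sum_{(s_v,x_v)_v}\Big(\prod_vc_{x_v}\Big)E_h\Big[\prod_v\psi(y_v)\prod_\ell P(\varphi_\ell=1\mid\Omega_{\ell^-})\Big].\tag{11}$$

Terms with some $x_v=0$ vanish and are discarded.

*Step 4: densities.* Let $z$ consist of all the hashes and one additional bit $\beta_\ell$ for each leaf. For an internal node put

$$N_v(z)=P(\Omega_v)\Big/\prod_u\rho_u,$$

where $u$ runs over the path from the root to $v$. Above the root put $N=1$.

Each $N_v$ is a one-run density. To sample it, run the simulator, and draw the auxiliary strings and $z$ uniformly. Then, for each $u$ on the path, reset the constant coefficient of $h_u$ so that $h_u(\kappa_u)$ is uniform below $\rho_u$. For a leaf, do this for $\ell^-$ and also set $\beta_\ell=\varphi_\ell$. The resulting density is

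$$N_\ell=2N_{\ell^-}P(\varphi_\ell=\beta_\ell\mid\Omega_{\ell^-}).$$

Now $y_v=(x_v/16)N_v/N_{v^-}$. For $j=1,2$ we therefore have

$$\omega(y_v/j)=\frac{(x_v/16)N_v}{jN_{v^-}+(x_v/16)N_v}.$$

In addition,

$$\prod_\ell P(\varphi_\ell=1\mid\Omega_{\ell^-})=2^kE_\beta\Big[1_{\{\beta_\ell=1\ \forall\ell\}}\prod_\ell\frac{N_\ell}{2N_{\ell^-}}\Big].$$

The indicator is a multiple of a one-run density, and we give it denominator $1$. By (9), each term of (11) splits into $2^{k-1}$ products of $4k-2$ ratios, each ratio at most $1$.

It remains to check the last condition in (8). Each product contains a factor $\omega(y_u)\le N_u/N_{u^-}$ for every internal node $u$. Telescoping along a path shows that the product is at most $N_v$ for every internal node $v$, and it is also at most $1$. Every denominator is at least one of these quantities. $\square$

**Lemma 5.** *Let $0<\gamma<1/2$. A ratio integral of order $r$ on strings of length $L'$ is within $\gamma$ of $E_\lambda[c(\lambda)H(Z_\lambda)]$. Here $\lambda$ is a uniform bit string, $c(\lambda)$ is efficiently computable to any precision, $Z_\lambda$ is efficiently samplable with at most one run, and*

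$$|c(\lambda)|\le\gamma^{-1}\big(L'+r+\log(1/\gamma)\big)^{O(r)}.$$

*Proof.* If all $b_i>0$, then $r!\,(1+\theta\cdot b)^{-r-1}\prod_ib_i$ is a probability density in $\theta\in(0,\infty)^r$. It is the law of $(E_i/(b_iE_0))_i$ for independent standard exponential variables $E_0,\dots,E_r$. Thus $P(\theta_ib_i>x)=1/(1+x)$, and $\theta_i$ falls outside $[1/R,R]$ with probability at most $1/(Rb_i)+b_i/R$. By (8),

$$0\le\prod_i\frac{a_i}{b_i}-\int_{[1/R,R]^r}\frac{r!\prod_ia_i}{(1+\theta\cdot b)^{r+1}}\,d\theta\le\sum_i\frac{1+b_i}R.$$

This also holds when some $b_i$ vanishes. With $R=16r/\gamma$, the mean error is at most $\gamma/4$.

Let the $\ln\theta_i$ be independent and uniform on $[-\ln R,\ln R]$. Put $w=1+\theta\cdot b$, $d_i=\theta_ia_i$ for $i\le r$, and $d_{r+1}=d_{r+2}=1$. The integral equals

$$(2\ln R)^rE_\theta\Big[r!\,w^{-r-1}\prod_{i=1}^{r+2}d_i\Big].\tag{12}$$

A small relative change $\delta$ in the $\theta_i$ multiplies this nonnegative integrand by $1+O(r\delta)$. Since (12) is at most $1$, we may generate a rational $\theta$ from polynomially many uniform bits at an additional error of $\gamma/4$.

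Let $\eta(w)=-w\ln w$, so that $\eta^{(r+2)}(w)=(-1)^{r+1}r!\,w^{-r-1}$. The integrand in (12) is $(-1)^{r+1}4^{r+2}$ times the mixed derivative $\partial_1\cdots\partial_{r+2}$, at zero, of

$$x\longmapsto\eta\Big(w+\frac14\sum_ix_id_i\Big),\qquad x\in[0,1]^{r+2}.$$

Because $\sum_id_i\le2w$, the increment is at most $w/2$. The Taylor polynomial of degree $D\ge r+2$ therefore has error at most $2^{-D}w$ on the cube. Applying Lemma 3 in each variable computes the mixed derivative with error at most $(4D^2)^{r+2}2^{-D}w$. Since $E_zw\le1+3rR$, some $D$ polynomial in $r+\log(1/\gamma)$ makes the resulting mean error in (12) at most $\gamma/4$.

Each argument of $\eta$ in this formula is $\mu$ times the density of a one-run mixture $Z$, for a known $\mu\in[1,2+6rR]$. The mean of $\eta$ at that argument is

$$-\mu\ln\mu+\mu\,(H(Z)-L')\ln2.$$

Constant terms are multiples of the entropy of a fair bit. Finally, let $\lambda$ encode $\theta$, a point of $\Gamma^{r+2}$, and the choice between the constant term and the entropy term. Pad with zero coefficients so that $\lambda$ is a uniform bit string. Collecting the factors gives the stated bound. $\square$

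*Completion of the proof.* Apply Theorem 1 with accuracy $\varepsilon/4$. Apply Lemma 4 to each monomial and Lemma 5 to each ratio integral. Choose their tolerances so that each stage contributes at most $\varepsilon/4$ after multiplication by the coefficients. Including all summation indices in $\lambda$, we obtain

$$\big|V-E_\lambda[c(\lambda)H(Z_\lambda)]\big|\le3\varepsilon/4,\qquad|c(\lambda)|\le M.$$

Let $k$ be the degree bound in Theorem 1. All inverse tolerances, numbers of terms and coefficients above are at most $n^{O(k)}$. We can therefore take $M=n^{O(k)}$.

Draw $U$ uniformly from $[0,1]$. Let $Z^\pm$ output $(\lambda,U)$, followed by a sample of $Z_\lambda$ if $U<\pm c(\lambda)/M$ and by a fixed string otherwise. In the difference of entropies the contribution of $(\lambda,U)$ cancels. Up to rounding, the chain rule gives

$$M\big(H(Z^+)-H(Z^-)\big)=E_\lambda[c(\lambda)H(Z_\lambda)].$$

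To be exact, use finitely many bits for $U$, for the coefficients and for the biased coins. A total variation error $\delta$ changes the entropy of an $L'$-bit string by $O(\delta L'+\delta\log(1/\delta))$. Hence polynomially many bits make the remaining error at most $\varepsilon/4$. $\square$

### VII-C Proof for Theorem 3

We combine moment matching [13] with a reduction from set intersection to polynomial approximation, in the spirit of Razborov [19].

*The models.* Put $N=\lfloor T/3\rfloor$ and $D=\lfloor\sqrt{N/8}\rfloor$. Distribute the $2^T$ seeds uniformly at random among $2^{T-1}$ numbered ordered pairs. The observation $Y_0$ is the number of the seed's pair, and nothing else is observed.

Each seed carries a word in $\{1,2,3\}^N$. There is one date for each $(i,c)\in\{1,\dots,N\}\times\{1,2,3\}$. Its reward is $1$ if letter $i$ of the word is $c$, and $0$ otherwise. All remaining rewards are $0$. Given the pair, the value is $1$ if its two words agree in some position, and $1/2$ otherwise.

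Given a law $\mu$ on $[0,2/3]$, generate the words independently for each pair, as follows. Draw $x\sim\mu$. Independently in each position, choose two equal letters with probability $x$ and two distinct letters otherwise, uniformly in both cases. The mean value is

$$1-\frac12\int(1-x)^N\mu(dx).$$

No polynomial of degree at most $D$ is within $1/10$ of $(1-x)^N$ on $[0,2/3]$. Such a polynomial would have a slope of modulus above $0.43N$ somewhere in $[0,1/N]$, while Markov's polynomial inequality bounds its slope by $3.3D^2<0.42N$. By duality, there are laws $\mu,\mu'$ with equal moments up to order $D$ whose integrals of $(1-x)^N$ differ by at least $1/5$. Their mean values differ by at least $1/10$.

*Products of functions of the two words.* Each word is marginally uniform. Given $x$, the transition between the two letters in one position has eigenvalues $1,\rho,\rho$, where $\rho=(3x-1)/2\in[-1/2,1/2]$. Expanding in the product eigenbasis gives, for functions $f_1,f_2$ of the first and second words,

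$$E[f_1f_2\mid x]=\sum_d\gamma_d\rho^d,\qquad\sum_d|\gamma_d|\le\|f_1\|_2\|f_2\|_2.$$

The terms with $d\le D$ have equal means under $\mu$ and $\mu'$. Therefore

$$\big|E_\mu[f_1f_2]-E_{\mu'}[f_1f_2]\big|\le2^{-D-1}\big(E[f_1^2]+E[f_2^2]\big).\tag{13}$$

*Changing one pair.* Fix one of the samplers. We may assume $Q\le2^T$. Change the law of the words from $\mu$ to $\mu'$, one pair at a time. In one such step, condition on the pairing and on all other words. Write the probability of output $z$ as

$$p(z)+\delta_1(z)+\delta_2(z)+e(z),$$

according as the run queries neither seed of the pair, only the first, only the second, or both. Then $p$ depends on neither word, and $\delta_j$ depends only on word $j$.

Each new query lands in a uniformly random unused position of the pairing. Averaging over the model, we get

$$E\sum_z(\delta_1+\delta_2)\le2Q2^{-T},\qquad\bar e:=E\sum_ze\le Q^24^{-T}.$$

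For $\eta(w)=-w\ln w$, we have $|\eta(w+e)-\eta(w)|\le\eta(e)+e$ whenever $w+e\le1$. By Jensen's inequality, omitting $e$ changes the mean of $\sum_z\eta(p+\delta_1+\delta_2+e)$ by at most

$$\bar e\,\big(Q\ln2+\ln(1/\bar e)+1\big)=O\big(Q^2(Q+T)4^{-T}\big).$$

For what remains, use the identity

$$\eta(p+\delta_1+\delta_2)=\eta(p+\delta_1)+\eta(p+\delta_2)-\eta(p)-\int_0^\infty e^{-sp}(1-e^{-s\delta_1})(1-e^{-s\delta_2})\frac{ds}{s^2},$$

which follows by integrating $\eta''(w)=-\int_0^\infty e^{-sw}ds$ twice. The first three terms have the same mean under both laws. Apply (13) to $f_j=1-e^{-s\delta_j}$, and note that

$$\int_0^\infty(1-e^{-s\delta})^2s^{-2}\,ds\le2\delta.$$

After summing over $z$, the mean of the last term changes by at most $2^{-D}\cdot2Q2^{-T}$.

*Conclusion.* Summing over the $2^{T-1}$ pairs, the mean entropies of the sampler under $\mu$ and $\mu'$ differ by

$$O\big(Q2^{-D}+Q^2(Q+T)2^{-T}\big).$$

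However, (3) forces the means of $M(H(Z^+)-H(Z^-))$ to differ by at least $1/10-2/25=1/50$. Since $D=\Theta(\sqrt T)$, the theorem follows. $\square$

### VII-D Proof for Theorem 4

*Membership in SZK.* Apply Theorem 2(a) with $\varepsilon=(b-a)/4$. Choose a constant integer $j\ge4/(b-a)$ such that $j(a+b)/2$ is an integer. Let $Z_0$ consist of $jM$ independent copies of $Z^+$. Let $Z_1$ consist of $jM$ independent copies of $Z^-$ and $j(a+b)/2$ fair bits. Then $H(Z_0)-H(Z_1)\ge1$ if $V\ge b$, and $H(Z_0)-H(Z_1)\le-1$ if $V\le a$. This is a polynomial-time reduction to Entropy Difference.

*The easy range.* For observable rewards, stopping when the reward first reaches $\theta$ shows that $\theta P(\max_tG_t\ge\theta)\le V$. Integrating over $\theta$ gives the inequality of [10],

$$V\le E\max_tG_t\le V+V\ln(1/V).$$

The right side is increasing in $V$ on $[0,1]$. If $b>a+a\ln(1/a)$, a Monte Carlo estimate of $E\max_tG_t$ therefore decides the problem.

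*The hard range.* Since $\ln a$ is irrational, the remaining case is $b<a+a\ln(1/a)$. As $j(1-a^{1/j})\to\ln(1/a)$, we can choose an integer $j$ and a dyadic $\mu\in(0,1)$ such that

$$\mu^j<a,\qquad\mu^j\big(1+j(1-\mu)\big)>b.$$

Let $\xi_1,\dots,\xi_j$ be independent bits of mean $\mu$. Put $Y_t=\xi_t$ for $1\le t\le j$, and

$$G_t=\mu^{j-t}\xi_1\cdots\xi_t,\qquad0\le t\le j.$$

This reward is an observable martingale with mean $\mu^j$, and $E\max_tG_t=\mu^j(1+j(1-\mu))$.

Given an instance $(Z_0,Z_1)$ of Statistical Difference with parameter $\delta$, let $Y_0$ consist of independent samples of $Z_{\xi_1},\dots,Z_{\xi_j}$. If the distance is at least $1-\delta$, all the bits can be decoded from $Y_0$ with error probability at most $j\delta$. Hence $V\ge E\max_tG_t-j\delta$.

If the distance is at most $\delta$, the model is within $j\delta$ in total variation of one in which $Y_0$ is independent of the bits. Optional stopping then gives $V\le\mu^j+j\delta$. A sufficiently small constant $\delta$ completes the reduction. $\square$
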